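# The Function Space of the Bayesian Kernel Model from a Single Estimate

Claude

*Autonomous unpublished manuscript*

### Abstract

The Bayesian kernel model represents a function as the integral of a Mercer kernel against a finite signed measure. Pillai, Wu, Liang, Mukherjee and Wolpert (2007) announce that these integrals make up the reproducing kernel Hilbert space (RKHS), and prove that they form a dense subspace of it. We prove their theorem directly from the definition of the RKHS, and show that the announced equality holds exactly when the RKHS is finite-dimensional. Both results come from one estimate for the error of rounding the variable of integration to finitely many points. The proof uses no spectral theory, no representation theorem and no category argument. The gain lies in the prerequisites and in the unified argument: for the inclusion alone, the known proof that quotes the Riesz representation theorem remains shorter on the page.

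**Keywords:** reproducing kernel Hilbert space, signed measures, integral operator, kernel mean embedding

## 1. Introduction

Positive semi-definite kernels give rise both to integral operators (Mercer, 1909) and to Hilbert spaces of functions (Aronszajn, 1950). Regularization methods search for an estimate in the Hilbert space $\mathcal H_K$ of a kernel $K$. The Bayesian kernel model of Pillai et al. (2007) instead places a prior on a measure $\gamma$ and passes it through the operator

$$\mathcal L_K[\gamma](x):=\int_{\mathcal X}K(x,u)\,\gamma(du).$$

Here $\mathcal X\subset\mathbb R^d$ is nonempty and compact, and $K$ is a *Mercer kernel*: real, symmetric, continuous and positive semi-definite. The measure belongs to the space $\mathcal B(\mathcal X)$ of finite signed Borel measures, so the functions available to the model are

$$\mathcal G:=\{\mathcal L_K[\gamma]:\gamma\in\mathcal B(\mathcal X)\}.$$

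A comparison of the two approaches turns on one question:

> How much of $\mathcal H_K$ does $\mathcal G$ occupy?

**Proposition 1** *For every Mercer kernel on $\mathcal X$:*

*(a) $\mathcal G\subseteq\mathcal H_K$;*

*(b) the closure of $\mathcal G$ in the RKHS norm is $\mathcal H_K$;*

*(c) $\mathcal G=\mathcal H_K$ if and only if $\mathcal H_K$ is finite-dimensional.*

Parts (a) and (b) are the main theorem of Pillai et al. (2007), as formalized in their Propositions 8 and 9, under the same hypotheses. Their introductory Proposition 1 writes $\mathcal G=\mathcal H_K$ with no closure. By part (c), that literal statement is false for every infinite-dimensional RKHS, so the closure cannot be removed.

### 1.1 Overview

Section 2 states the estimate and its consequences, which are proved in Appendix A. Section 3 gives two examples, and Section 4 applies the estimate to priors. Section 5 compares the argument with earlier ones.

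**Remark 2** *The shortest proof of (a) known to us applies the Riesz representation theorem to the bounded functional $h\mapsto\int h\,d\gamma$ and evaluates the representer at a point (see Sriperumbudur et al., 2010, Theorem 1). Simon-Gabriel and Schölkopf (2016) point out that $\mathcal L_K$ is generally not onto. Steinwart and Ziegel (2017, Theorem 3.1) prove the analogue of (c) for bounded measurable kernels, assuming that $\mathcal L_K$ is injective. We use continuity and compactness, and need no injectivity.*

**Remark 3** *Both devices used here are classical. Approximation by finitely valued maps underlies the integral of Bochner (1933), and De Castro et al. (2023, Appendix A.2) use it to embed measures. El-Boukkouri et al. (2026) obtain kernel means of densities as limits of Riemann sums. The slowly approximable function in Proposition 6 is an easy Hilbert space instance of the lethargy construction of Bernstein (1938). Our contribution is to arrange them so that the estimate proving (a) also settles (c). No result of these papers is assumed.*

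## 2. Characterizing the Range of the Integral Operator

We recall the definition of the RKHS and then compare kernel integrals with finite kernel sums.

### 2.1 Properties of the RKHS

Write $K_u:=K(\cdot,u)$, and let $\mathcal H$ be the linear span of these functions. By definition, $\mathcal H_K$ is the Hilbert space of functions on $\mathcal X$ in which $\mathcal H$ is dense and

$$h(x)=\langle h,K_x\rangle_K\qquad(h\in\mathcal H_K,\ x\in\mathcal X).\tag{1}$$

In particular, $\|K_u-K_v\|_K^2=K(u,u)-2K(u,v)+K(v,v)$ is continuous in $(u,v)$.

For each $n\ge1$, compactness lets us cover $\mathcal X$ by a finite list of the open sets $\{u:\|K_u-K_v\|_K<4^{-n}\}$, $v\in\mathcal X$. Let $p_n(u)$ be the center $v$ of the first listed set that contains $u$. The *rounding map* $p_n$ is Borel, takes finitely many values, and satisfies

$$\|K_u-K_{p_n(u)}\|_K\le4^{-n}\qquad(u\in\mathcal X).\tag{2}$$

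Let $V_n$ be the finite-dimensional space spanned by $\{K_v:v\in p_n(\mathcal X)\}$.

### 2.2 Kernel Integrals and Finite Sums

For $\gamma\in\mathcal B(\mathcal X)$, with total variation $\|\gamma\|:=|\gamma|(\mathcal X)$, set

$$f_n:=\sum_{v\in p_n(\mathcal X)}\gamma\{p_n=v\}\,K_v\ \in V_n.\tag{3}$$

**Proposition 4** *For every $\gamma\in\mathcal B(\mathcal X)$, the function $\mathcal L_K[\gamma]$ lies in $\mathcal H_K$, and*

$$\|\mathcal L_K[\gamma]-f_n\|_K\le4^{-n}\|\gamma\|\qquad(n\ge1).\tag{4}$$

This is Proposition 1(a). It treats discrete, absolutely continuous and singular measures together. Point masses then give part (b) and one direction of (c).

**Corollary 5** *If $\Gamma\subseteq\mathcal B(\mathcal X)$ contains all finitely supported measures, then $\mathcal L_K[\Gamma]$ is dense in $\mathcal H_K$. It equals $\mathcal H_K$ when $\mathcal H_K$ is finite-dimensional.*

The spaces $V_n$ do not depend on $\gamma$. Hence (4) places every member of $\mathcal G$ within $O(4^{-n})$ of $V_n$, and a function that stays $2^{-n}$ away from $V_n$ for all $n$ cannot belong to $\mathcal G$.

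**Proposition 6** *If $\mathcal H_K$ is infinite-dimensional, it contains an orthonormal sequence with $e_n\perp V_n$ for all $n$. For any such sequence,*

$$g:=\sum_{n\ge1}2^{-n}e_n\in\mathcal H_K\setminus\mathcal G.$$

This completes Proposition 1. The remaining two statements are supplements. The first gives the norm formula of Pillai et al. (2007, Equation 6) for all finite measures.

**Corollary 7** *For $\gamma\in\mathcal B(\mathcal X)$ and $h\in\mathcal H_K$,*

$$\langle\mathcal L_K[\gamma],h\rangle_K=\int h\,d\gamma,\qquad \|\mathcal L_K[\gamma]\|_K^2=\iint K(x,u)\,\gamma(du)\,\gamma(dx).$$

One might hope to rescue the equality $\mathcal G=\mathcal H_K$ by allowing infinite measures. Call a formal difference $\gamma=\gamma_+-\gamma_-$ of mutually singular nonnegative Borel measures *admissible* if every $K_x$ is integrable against $|\gamma|=\gamma_++\gamma_-$. For many kernels, including the Gaussian, this adds nothing.

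**Proposition 8** *If $K(x,x)>0$ for all $x\in\mathcal X$, then every admissible measure is finite.*

## 3. Two Examples

The first example exhibits an elementary function that the model misses. The second shows what changes when the kernel vanishes somewhere on the diagonal.

**Example 1 (Exponential kernel)** Let $K(x,u)=e^{xu}$ on $[0,1]$. Consider the Hilbert space of power series $h(x)=\sum_ja_jx^j$ with $\|h\|^2=\sum_jj!\,a_j^2<\infty$. It contains each $K_u$ and satisfies (1). Only zero is orthogonal to every $K_u$, so this space is $\mathcal H_K$.

The function $e^{2x}$ belongs to it, with squared norm $e^4$, and has $j$th derivative $2^j$ at zero. The $j$th derivative of $\mathcal L_K[\gamma]$ at zero is $\int u^j\gamma(du)$, which is bounded in absolute value by $\|\gamma\|$. Thus $e^{2x}\notin\mathcal G$. By Proposition 8, no infinite measure represents it either.

**Example 2 (Brownian bridge)** Let $K(x,u)=\min(x,u)-xu$ on $[0,1]$, and take the infinite measure $\gamma=\sum_{j\ge1}\delta_{4^{-j}}$. Since $\|K_u\|_K^2=u(1-u)$, we have $\|K_{4^{-j}}\|_K\le2^{-j}$. The series $\sum_jK_{4^{-j}}$ therefore converges absolutely in $\mathcal H_K$ and, by (1), at every point. So $\gamma$ is admissible and $\mathcal L_K[\gamma]\in\mathcal H_K$. This recovers Proposition 10 of Pillai et al. (2007), for the kernel they use, without evaluating an integral.

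## 4. Bayesian Kernel Models

Let $Z$ be a random finite signed measure, so that $Z(A)$ is a random variable for each Borel set $A$. Examples include a Dirichlet process, a pure jump process with absolutely summable jumps, and a measure whose Lebesgue density is a Gaussian process with continuous paths.

The sums (3) formed from $Z$ are random elements of $\mathcal H_K$, and by (4) they converge to $\mathcal L_K[Z]$ for every realization. The limit is therefore measurable, and its law is a Borel prior on $\mathcal H_K$. The same estimate bounds the error of discretizing the model on a fixed set of knots.

## 5. Discussion

The proof of Proposition 1 occupies Appendices A.1–A.3. It uses finite covers, the triangle and Cauchy–Schwarz inequalities, completeness, and finite-dimensional linear algebra. It compares with the known routes as follows.

1. *The spectral route.* Pillai et al. (2007) use the spectral theorem, Mercer's theorem and the eigenfunction description of $\mathcal H_K$ to treat $L^2$ densities. They reach $L^1$ densities by a Cauchy sequence argument, and general measures by changing the reference measure. Of these steps, only a Cauchy sequence argument remains here.

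2. *The duality route.* The proof in Remark 2 needs the measurability of the members of $\mathcal H_K$, and delegates the construction of the required element to the Riesz theorem. The textbook continuation to (c) identifies $\mathcal L_K$ with the adjoint of the inclusion $\mathcal H_K\to C(\mathcal X)$. It then proves compactness by the Arzelà–Ascoli and Schauder theorems, and excludes surjectivity by the open mapping theorem. Estimate (4) replaces all four theorems and yields a specific missing function.

3. *Limits of the comparison.* If only (a) and (b) are wanted and the Riesz theorem is taken for granted, the duality proof takes a few lines, and we have not shortened it. It also covers bounded measurable kernels. Our claim of greater simplicity concerns the machinery required and the proof of Proposition 1 as a whole.

## Appendix A. Proofs of Propositions

### A.1 Proof for Proposition 4

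Splitting the sums (3) according to the values of both $p_n$ and $p_m$ gives

$$f_n-f_m=\sum_{v,w}\gamma\{p_n=v,\ p_m=w\}\,(K_v-K_w).$$

The sets in braces are disjoint. If one of them contains a point $u$, then (2) gives $\|K_v-K_w\|_K\le4^{-n}+4^{-m}$. Hence

$$\|f_n-f_m\|_K\le(4^{-n}+4^{-m})\|\gamma\|.$$

So $f_n$ converges to some $f\in\mathcal H_K$, and letting $m\to\infty$ gives $\|f_n-f\|_K\le4^{-n}\|\gamma\|$. For each $x\in\mathcal X$,

$$f(x)=\lim_n\langle f_n,K_x\rangle_K=\lim_n\int\langle K_{p_n(u)},K_x\rangle_K\,\gamma(du)=\int K(x,u)\,\gamma(du),$$

because the integrands converge uniformly in $u$ by (2). Thus $f=\mathcal L_K[\gamma]$. ∎

### A.2 Proof for Corollary 5

Since $\mathcal L_K[\sum_ic_i\delta_{u_i}]=\sum_ic_iK_{u_i}$ for finite sums, we have $\mathcal H\subseteq\mathcal L_K[\Gamma]\subseteq\mathcal H_K$. The subspace $\mathcal H$ is dense by definition, and in finite dimensions it is also closed. ∎

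### A.3 Proof for Proposition 6

Choose successively a unit vector $e_n$ orthogonal to $V_n$ and to $e_1,\dots,e_{n-1}$. This is possible because each step imposes finitely many linear conditions in an infinite-dimensional space. The series for $g$ converges absolutely in $\mathcal H_K$.

Suppose $g=\mathcal L_K[\gamma]$ with $\gamma\in\mathcal B(\mathcal X)$. Since $f_n\in V_n$, estimate (4) gives

$$2^{-n}=\langle g,e_n\rangle_K=\langle g-f_n,e_n\rangle_K\le4^{-n}\|\gamma\|.$$

Then $\|\gamma\|\ge2^n$ for every $n$, a contradiction. ∎

### A.4 Proof for Corollary 7

By (1) and (2), $|h(u)-h(p_n(u))|\le4^{-n}\|h\|_K$ for all $u$. In particular, $h$ is bounded and Borel. Letting $n\to\infty$ in $\langle f_n,h\rangle_K=\int h\circ p_n\,d\gamma$ gives the first identity. Taking $h=\mathcal L_K[\gamma]$ gives the second. ∎

### A.5 Proof for Proposition 8

The open set $U_x:=\{u:K(x,u)>K(x,x)/2\}$ contains $x$, and

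$$|\gamma|(U_x)\le\frac{2}{K(x,x)}\int|K(x,u)|\,|\gamma|(du)<\infty.$$

Finitely many of these sets cover $\mathcal X$, so $|\gamma|(\mathcal X)<\infty$. ∎
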